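# Calibration Count Reuse: One Valid Procedure Nearly Matches the Best Symmetric Count Thresholds for Every iid Population

Claude

*Autonomous unpublished manuscript*

## Abstract

A valid use of calibration class counts can shrink prediction sets for one population and enlarge them for another. We show that the best use can be learned from the calibration sample, even when classes far outnumber observations. Our benchmark knows the population and chooses each class's threshold from a finite menu, using the counts but not the class names. It need not be monotone or valid for other populations. One procedure has coverage $1-\alpha$ under exchangeability and, for every iid population, has expected size at most $1/n$ above that of the best such benchmark at coverage $1-\alpha+\Delta$. With no side information, $\Delta=\widetilde O(n^{-1/6})$. When the feature marginal is known, a polynomial-time procedure attains $\Delta=\widetilde O(\min\{\sqrt{K/n},n^{-1/3}\})$ for $K$ classes. This rate is optimal up to logarithms for fixed $\alpha\le1/2$ and $K\ge4$. The hidden factors are polylogarithmic in $n$, $K$ and the menu size. If counts are replaced by per-class histograms with a fixed number $d$ of bins, the two exponents become $1/(2d+4)$ and $1/(d+2)$. Scores that are renormalized across classes after reweighting are outside the benchmark.

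## 1 Introduction

Chopra (2026) studies conformal scores that depend on the class counts of their own calibration sample. For a common separable score, that paper proves validity when a larger count never makes its class more conforming, together with a converse. It also shows that one valid rule can help or hurt, and its search over 55 rules resolves no gain. The value of count reuse is left to be determined population by population.

We ask whether a single valid procedure can make that determination for every population. With few classes this is easy, because tuning a separate threshold for each class costs about $\sqrt{K/n}$ in coverage. That bound is useless for a growing catalog with a few observations per class, where reuse bias is most severe. There are three obstacles:

- A class's own observations give a biased evaluation of any rule that reads their number.
- Two classes with equal frequencies can have unrelated score distributions, so estimating frequencies is not enough.
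- A rule may depend on the whole collection of counts and be tuned on the calibration scores.

Theorem 1 overcomes all three. It competes with the best label-symmetric choice of thresholds, and the catalog size enters only through a logarithm. The size comparison has leading constant one. No assumption is made on the classifier or the class frequencies. Theorem 5 gives a matching lower bound when the feature marginal is known. In that case the cost of adaptation follows $\sqrt{K/n}$ until $K\approx n^{1/3}$ and then stops growing, up to logarithms.

A small example comes first. We then reduce every count rule to a fixed coarse map, learn that map in two ways, and prove the lower bound.

## 2 A mostly unused catalog

Take $K=10^6$, $n=300$, and constant features. Labels are uniform on an unknown subset of $M$ classes. Consider the rule that predicts every class observed at least once.

| $M$ | Expected size | True coverage | In-sample coverage | Mean leave-self-out coverage |
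|---|---|---|---|---|
| 100 | 95.1 | 95.10% | 100% | 95.05% |
| 1000 | 259.3 | 25.93% | 100% | 25.86% |

*Table 1. True coverage is $1-(1-1/M)^{300}$. The last column is $1-(1-1/M)^{299}$.*

At nominal 90%, the rule is excellent in the first row and unusable in the second. In-sample evaluation cannot tell the rows apart.

A common score that is nondecreasing in the count is safe in both rows. However, whenever it includes any class, it includes all unseen classes. Its expected size is therefore at least $0.9(K-n)$.

Removing each observation from its own count separates the two rows. This is the identity of Good (1953), and Chopra's leave-self-out reference uses the same removal to prove validity. Section 6 uses it to estimate efficiency.

## 3 Setup and an oracle bound for every population

**Permitted information.** There are $n\ge2$ calibration pairs $(X_i,Y_i)$ and $K\ge2$ classes. Each class $h$ has a fixed *menu* of $T\ge2$ measurable feature regions $A_{h,t}$, with $A_{h,1}$ empty and $A_{h,T}$ the whole feature space. Actions $(t_h)_{h\le K}$ define the predictor
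$$C(x)=\{h:x\in A_{h,t_h}\}.$$
The main example is $A_{h,t}=\{x:s(x,h)\le\tau_t\}$, for a pretrained score $s$ and a grid of thresholds $\tau_t$.

A fixed map $b(x,h)\in[d]$ assigns observations to bins. The *summary* $c_h\in\mathbb N^d$ of class $h$ has coordinates
$$c_{hj}=\#\{i:Y_i=h,\ b(X_i,h)=j\}.$$
For $d=1$ it is the class count. The *profile* is the multiset $\{c_1,\dots,c_K\}$.

For a fixed predictor and a fresh pair $(X,Y)\sim P$, put $\operatorname{cov}(C)=\Pr\{Y\in C(X)\}$ and $\operatorname{size}(C)=\mathbb E|C(X)|$. Note that $\operatorname{cov}\le\operatorname{size}$.

**Count rules.** A *count rule* associates with each profile a list of at most $(nKT)^{n^{d/(d+2)}}$ maps $a:\mathbb N^d\to[T]$. After seeing all the data, it picks any map in the list and sets $t_h=a(c_h)$. Both the lists and the choice may depend on $P$ and on an independent random seed. Define
$$S^*(P,\beta)=\inf\{\mathbb E\operatorname{size}(C):\ C\text{ is a count rule},\ \mathbb E\operatorname{cov}(C)\ge1-\beta\},$$
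with expectations over $n$ iid observations from $P$ and the seed. For $\beta<0$ the value is $\infty$.

This benchmark contains the following procedures.

1. Ordinary conformal calibration of any score $\phi(s(x,h),c_h)$ that is nondecreasing in $s$ and arbitrary in the count. Here $d=1$, $s$ has finitely many values, and the menu contains all its thresholds. The list is indexed by the conformal quantile, which has at most $T(n+1)+1$ values.
2. Every label-equivariant choice of actions from the summaries. The conditional law of $t_h$ is then a function of $c_h$ and the profile. Coverage and size are additive over classes, so a random map reproduces both expectations.
3. Symmetric clustering of the summaries into at most $n^{d/(d+2)}$ groups, with a freely tuned threshold for each group.

### 3.1 The main theorem

Write $L=\log(nKT)$.

**Theorem 1 (Valid adaptation to the best count rule).** For each $d$ there is a constant $C_d$ with the following property. For every $n,K,T$, menu, bin map and $\alpha\in(0,1)$, there is a randomized procedure $\widehat C$ with $\Pr\{Y_{n+1}\in\widehat C(X_{n+1})\}\ge1-\alpha$ under every exchangeable law and
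$$\mathbb E\operatorname{size}(\widehat C)\le S^*(P,\alpha-\Delta)+\frac1n\tag{1}$$
under every iid law $P$. The slack $\Delta$ is as follows.

**(a)** If the procedure uses only the $n$ calibration pairs, then
$$\Delta=C_dL^{2d+1}n^{-1/(2d+4)}.$$

**(b)** If it is also given the numbers $g_h(t)=P(X\in A_{h,t})$, then
$$\Delta=C_dL^{2d+1}\min\{\sqrt{K/n},\ n^{-1/(d+2)}\}.$$
For fixed $d$, this procedure uses polynomially many arithmetic operations and region lookups in $n,K,T$. Its validity does not require the supplied numbers to be correct.

**Quantifiers.** The procedure is fixed before the population, and the count rule is chosen afterward. The count rule needs coverage only for that population. For fixed $d$, the slack vanishes whenever $\log(KT)$ is at most a sufficiently small power of $n$.

### 3.2 Conventions for the proof

Put $\varepsilon=n^{-1/(d+2)}$, so that $\varepsilon^{-d}=n\varepsilon^2$ and $n\varepsilon^3\ge1$. Constants $C$, and those implicit in $\asymp$, depend only on $d$. For a vector, $|\cdot|$ is the sum of its coordinates.

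If $\Delta>\alpha$, the procedure returns $[K]$. Otherwise, by enlarging $C_d$, we may take $\Delta/C_d$ below any prescribed constant. In case (b), assume $K>n^{d/(d+2)}$ until the last paragraph of Section 6. Thus $\varepsilon L^{2d+1}$ is as small as needed in both cases.

An event holds *with high probability* (whp) if it fails with probability at most $(nKT)^{-A}$, where $A$ can be made arbitrarily large by increasing constants. We intersect polynomially many such events and fix $A$ so that the total failure probability is at most $1/(nK)$. A quantity bounded by such a power is called *negligible*.

**Samples.** Reserve a *cost*, a *selection* and a *final* sample, each of size $m=\lceil\varepsilon n\rceil$. Assign the other $n_0=n-3m$ observations by fair coins to a *pilot* and a *main* sample. Let $c'_h$ be the summary of these $n_0$ observations. Put
$$\nu=n_0/2\in[n/4,n/2],\qquad \theta_{hj}=nP(Y=h,\ b(X,h)=j),\qquad\theta_h=\sum_j\theta_{hj}.$$

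**Poisson sampling.** A Poisson variable with integer mean $k$ equals $k$ with probability at least $1/(e\sqrt k)$. High-probability statements for a Poisson sample size therefore transfer to the fixed size. We treat the pilot and main samples as independent Poisson processes of intensity $\nu P$, which makes different classes independent. By Bernstein's inequality, a Poisson variable $Z$ with mean $\mu$ satisfies whp
$$|Z-\mu|\le C(\sqrt{\mu L}+L),\qquad Z+L\asymp\mu+L.\tag{2}$$

**Prices.** Fix a price $\lambda$ in $\Lambda=\{j/(nK):1\le j\le nK\}$. Define the utility and regret of an action by
$$u_h(t)=\nu P(Y=h,\ X\in A_{h,t})-\nu\lambda g_h(t),\qquad u_h^*=\max_tu_h(t),\qquad\ell_h(t)=u_h^*-u_h(t).$$
Then $0\le u_h^*\le\theta_h$, and
$$\nu(\operatorname{cov}-\lambda\operatorname{size})=\sum_hu_h^*-\sum_h\ell_h(t_h).\tag{3}$$
Let $R^*_\lambda$ be the infimum of $\mathbb E\sum_h\ell_h(t_h)$ over count rules. All constructions below are repeated for each $\lambda\in\Lambda$.

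## 4 Every count rule reduces to one coarse map

### 4.1 A class can veto a bad action

A shared action can cost a class regret of order $\theta_h$ or more. We first use the class's own data to cap this regret near $\sqrt{\theta_h}$.

In case (a), let $\widehat g_h(t)$ be the fraction of the cost sample in $A_{h,t}$, and put $V_0=L/\varepsilon$. In case (b), put $\widehat g=g$ and $V_0=L$. Let $n_h$ be the pilot count of class $h$, and set
$$\widetilde u_h(t)=\#\{\text{pilot }i:Y_i=h,\ X_i\in A_{h,t}\}-\nu\lambda\widehat g_h(t).$$
Let $\widetilde t_h$ maximize $\widetilde u_h$. Call $h$ *light* if $n_h\le C_1\varepsilon^{-2}$. Define the *gate*
$$\gamma_h(t)=\begin{cases}t,&h\text{ is light and }\widetilde u_h(t)\ge\widetilde u_h(\widetilde t_h)-C_2(\sqrt{V_0n_h}+V_0),\\ \widetilde t_h,&\text{otherwise.}\end{cases}$$
For the analysis, call $h$ *small* if $\theta_h\le\varepsilon^{-2}$, and *large* otherwise.

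**Lemma 2 (The gate caps regret).** For suitable $C_1,C_2$ and $V=CV_0\ge V_0$, the following holds whp. For all $h,t$,
$$\ell_h(\gamma_h(t))\le B_h:=\sqrt{V\theta_h}+V.$$
For small $h$, also $\ell_h(\gamma_h(t))\le\ell_h(t)$.

*Proof.* Write $k=\nu\lambda g_h(t)$ and $\beta=\sqrt{V_0\theta_h}+V_0$. The error in the pilot count is at most $C\beta$ by (2). Since $\nu\lambda/m\le1/\varepsilon$, Bernstein's inequality bounds the cost error by $C(\sqrt{V_0k}+V_0)$ in case (a). That error is zero in case (b). Also $k\le\theta_h+\ell_h(t)$. Hence, for some $C_0$,
$$|\widetilde u_h(t)-u_h(t)|\le C_0\beta+\ell_h(t)/2\qquad\text{for all }t.$$
It follows that $|\widetilde u_h(\widetilde t_h)-u_h^*|\le C_0\beta$ and $\ell_h(\widetilde t_h)\le4C_0\beta$.

By (2), we can choose $C_1$ so that all small classes are light. We can also choose $C_2$ so that the gate's margin lies between $8C_0\beta$ and $C\beta$. An accepted action then has regret at most $C\beta$. An action rejected by a light class satisfies
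$$u_h^*-\tfrac32\ell_h(t)-C_0\beta\le\widetilde u_h(t)<u_h^*-7C_0\beta.$$
Thus $\ell_h(t)>4C_0\beta\ge\ell_h(\widetilde t_h)$, and the replacement only helps. ∎

### 4.2 Fine count information has little value

Partition $\mathbb N$ into intervals $[z_k,z_{k+1})$, where $z_0=0$ and $z_{k+1}=z_k+\max\{1,\lfloor\varepsilon z_k\rfloor\}$. Products of these intervals are *cells*. A map $a:\mathbb N^d\to[T]$ is *coarse* if it is constant on cells and equals $1$ on cells that miss $[0,2n]^d$. At most $(CL/\varepsilon)^d$ cells meet that box, so
$$\log\#\{\text{coarse maps}\}\le Cn\varepsilon^2L^{d+1}.\tag{4}$$

We use the following inequality of Carlen, Lieb and Loss (2006). If $\sigma$ is a uniform permutation of $[N]$ and $y_{ij}\ge0$, then
$$\mathbb E\prod_iy_{i,\sigma(i)}\le\prod_i\Big(\frac1N\sum_jy_{ij}^2\Big)^{1/2}.\tag{5}$$

Put $\zeta=\varepsilon\sqrt{VL^{d+1}}$. In both cases $\zeta\le C\Delta/C_d$, so $\zeta$ is as small as needed.

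**Proposition 3 (Reduction to a fixed map).** There is a nonrandom coarse map $a^\circ$, depending on $P$ and $\lambda$, such that whp
$$\sum_h\ell_h\big(\gamma_h(a^\circ(c'_h))\big)\le R^*_\lambda+Cn\zeta.$$

*Proof.* Set $w_h(t)=\min\{\ell_h(t),B_h\}$ for small classes and $w_h=0$ for large ones. The bound $w_h\le B_h$ gives
$$w_h(t)^2\le2V(\theta_h+w_h(t)).\tag{6}$$
We have $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Consequently, for any random action $t$ and any $s>0$,
$$\log\mathbb Ee^{-sw_h(t)}\le-s(1-sV)\mathbb Ew_h(t)+s^2V\theta_h.\tag{7}$$
Fix $s=\zeta/V$, so that $sn\zeta=n\varepsilon^2L^{d+1}$.

Let the $c_{hj}$ be independent Poisson variables with means $\theta_{hj}$, and put $G(a)=\sum_hw_h(a(c_h))$. Choose $a^\circ$ to minimize $\mathbb EG(a)$ over coarse maps, and call the minimum $W$. The empty action shows that $0\le W\le n$.

*Step 1: coarse maps cannot do much better than $W$.* By (7), every coarse $a$ has
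$$\log\mathbb Ee^{-sG(a)}\le-s(W-2n\zeta).$$
Markov's inequality and (4) give, whp,
$$H:=\min_{a\text{ coarse}}G(a)\ge W-Cn\zeta.\tag{8}$$

*Step 2: classes in one cell are nearly exchangeable.* For small $h$, let $z_h$ be the lower corner of the cell of $c_h$. By (2), whp $c_{hj}\le C\varepsilon^{-2}$, and hence $c_{hj}-z_{hj}\le\varepsilon z_{hj}\le C\sqrt{z_{hj}}$. Therefore, whp,
$$\sum_{h\text{ small}}|z_h|\le2n,\qquad|z_{hj}-\theta_{hj}|\le C\sqrt{(z_{hj}+L)L}\quad\text{for all small }h\text{ and all }j.\tag{9}$$

Condition on the cells of the small classes and the exact summaries of the large classes. This determines (8) and (9), which we assume hold. The small summaries remain independent, with masses proportional to $\prod_j\theta_{hj}^{c_j}/c_j!$ on their cells. Call their joint law $\mathsf P$.

Define $\mathsf R$ by replacing $\theta_{hj}$ with $z_{hj}$ in each coordinate whose interval is not a singleton. Under $\mathsf R$, classes in the same cell have the same law.

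In a nonsingleton coordinate, $z_{hj}\ge2/\varepsilon$, which is much larger than $L$. Thus (9) gives $|\log(\theta_{hj}/z_{hj})|\le C\sqrt{L/z_{hj}}$. The interval has diameter at most $\varepsilon z_{hj}$. The log likelihood ratio of class $h$ therefore oscillates by at most
$$\kappa_h=C\varepsilon\sqrt{|z_h|L}.$$

A likelihood ratio with log oscillation $\kappa$ has second moment at most $e^{\kappa^2}$. Indeed, for $\kappa\ge1$ it has mean one and is bounded by $e^\kappa$. For $\kappa\le1$ its range has length at most $2\kappa$, so its variance is at most $\kappa^2$. By Cauchy–Schwarz and (9), every event $E$ satisfies
$$\mathsf P(E)^2\le\mathsf R(E)\exp(Cn\varepsilon^2L).\tag{10}$$

*Step 3: count rules cannot do much better than $W$.* Fix a count rule and its seed. Extend its lists arbitrarily to profiles whose total is not $n$.

Under $\mathsf R$, condition further on the multiset of small summaries in each cell. The profile, and hence the list, is now fixed. Within the cells, summaries are assigned to classes by independent uniform permutations.

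For a map $a$ in the list, all classes in one cell have the same marginal action distribution. Hence the conditional mean of $G(a)$ is at least $H$. Apply (5) in each cell, and then (7) with $2s$ in place of $s$. This gives
$$\log\mathbb Ee^{-sG(a)}\le-s(1-2\zeta)H+2sn\zeta\le-s(W-Cn\zeta).$$

The list has at most $\exp(n\varepsilon^2L)$ members. So the $\mathsf R$-probability that some member has $G(a)<W-C'n\zeta$ is at most
$$\exp\{-(C'-C-1)n\varepsilon^2L^{d+1}\}.$$
For large $C'$, (10) makes the $\mathsf P$-probability negligible as well. The conclusion transfers to sample size $n$. Since $\ell_h\ge w_h\ge0$ and $W\le n$, taking expectations yields
$$R^*_\lambda\ge W-Cn\zeta.\tag{11}$$

*Step 4: the reserved samples cost little.* In the Poisson model, $c'_{hj}$ has mean $(1-\delta)\theta_{hj}$, where $\delta=3m/n\le6\varepsilon$. The mass functions $p_h,p'_h$ of $c_h,c'_h$ satisfy
$$\sum_c\big(\sqrt{p_h(c)}-\sqrt{p'_h(c)}\big)^2=2\Big(1-e^{-\theta_h(1-\sqrt{1-\delta})^2/2}\Big)\le\delta^2\theta_h.$$

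Let $W'=\mathbb E\sum_hw_h(a^\circ(c'_h))$. Cauchy–Schwarz over $c$ and $h$, followed by (6), gives
$$|W'-W|\le2\delta\sqrt{Vn(2n+W+W')}.$$
Since $\delta\sqrt V\le6\zeta$ and $W\le n$, we obtain $W'\le W+Cn\zeta$.

The sum defining $W'$ has independent terms bounded by $2\sqrt V/\varepsilon$. By (6), its variance is at most $CVn$. Bernstein's inequality bounds it, whp, by
$$W'+C\big(\sqrt{VnL}+L\sqrt V/\varepsilon\big)\le W+Cn\zeta.$$

Finally, Lemma 2 gives $\ell_h(\gamma_h(t))\le w_h(t)$ for small classes. Large classes contribute at most
$$\sum_{h\text{ large}}B_h\le n(\varepsilon\sqrt V+\varepsilon^2V)\le2n\zeta.$$
Combining these bounds with (11) proves the proposition. ∎

## 5 From prices to valid prediction sets

Set size can be as large as $K$, so its empirical mean need not concentrate at a useful scale. At price $\lambda$, however, a set with more than $1/\lambda$ labels is worse than the empty set. This observation removes the range $K$ from the selection error.

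**Lemma 4 (Selection and calibration).** For each $\lambda\in\Lambda$, suppose a family of action vectors is built without the selection and final samples. Suppose there are at most $N$ candidates in total, and whp each family contains one with
$$\sum_h\ell_h(t_h)\le R^*_\lambda+\nu e.$$
Then there is a procedure that is valid under exchangeability and satisfies (1) whenever
$$\Delta\ge e+C\sqrt{(L+\log N)/m}.$$

*Proof. The procedure.* For a candidate at price $\lambda$, replace $C(x)$ by the empty set whenever $\lambda|C(x)|>1$. This cannot decrease $\operatorname{cov}-\lambda\operatorname{size}$.

Put $\eta=C\sqrt{(L+\log N)/m}$. By Hoeffding's inequality, whp the selection sample estimates both $\operatorname{cov}$ and $\lambda\operatorname{size}$ within $\eta$ for every truncated candidate. Define
$$\operatorname{cov}^-=\widehat{\operatorname{cov}}-\eta,\qquad\operatorname{size}^+=\widehat{\operatorname{size}}+\eta/\lambda.$$
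Add the empty predictor, with both values zero.

By linear programming, find a mixture of candidates that minimizes $\operatorname{size}^+$ subject to $\operatorname{cov}^-\ge1-\alpha+2\eta$. If none exists, return $[K]$.

Otherwise, draw a predictor from the mixture independently for each final observation and for the query. If at least $\lceil(m+1)(1-\alpha)\rceil$ final observations are covered, return the query's set. If fewer are covered, return $[K]$.

*Validity.* The last step is split conformal prediction with the binary score $\mathbf 1\{y\notin C(x)\}$ and inclusive ties. Given the other samples and the fitting randomness, the $m+1$ scores are exchangeable. Coverage is therefore at least $1-\alpha$ (Shafer and Vovk, 2008).

*Size.* Work on the high-probability events above. Take a count rule with expected size $S$ and expected coverage $p\ge1-\alpha+\Delta$. By linear programming duality, the largest $\operatorname{cov}^-$ among mixtures with $\operatorname{size}^+\le S$ is
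$$\min_{\lambda\ge0}\Big[\lambda S+\max_C\{\operatorname{cov}^-(C)-\lambda\operatorname{size}^+(C)\}\Big].$$

For $\lambda>1$, the empty predictor makes the bracket at least $S\ge p$. For $\lambda\le1$, choose $\lambda'\in\Lambda$ with $0\le\lambda'-\lambda\le1/(nK)$. By (3), the good candidate at $\lambda'$ makes the bracket at least
$$p-(\lambda'-\lambda)S-e-4\eta\ge p-1/n-e-4\eta.$$
If $\Delta\ge e+6\eta+1/n$, the selected mixture thus has true size at most $S$ and true coverage at least $1-\alpha+2\eta$. This holds for all such count rules simultaneously.

By Hoeffding's inequality, whp at least $m(1-\alpha+\eta)\ge(m+1)(1-\alpha)$ final observations are covered. The mixture is then returned unchanged. All failure events together add at most $K/(nK)=1/n$ to the expected size. ∎

**Proof of Theorem 1(a).** At each price, take the candidates $t_h=\gamma_h(a(c'_h))$ for all coarse maps $a$. Proposition 3 gives $e\le C\zeta\le C\sqrt\varepsilon\,L^{(d+2)/2}$. By (4),
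$$(L+\log N)/m\le C\varepsilon L^{d+1}.$$
Lemma 4 proves the claim, since $\sqrt\varepsilon=n^{-1/(2d+4)}$. ∎

## 6 Filtered leave-self-out estimates attain the sharp rate

The preceding procedure learns its map from only $m$ observations. To reach slack of order $\varepsilon$, we learn from the same observations that supply the counts. Leaving each observation out of its own count removes the bias. A low-pass filter in the count then controls the variance.

### 6.1 The candidates

For a light class $h$, let $r_{hj}$ be the least number of the form $2^kL$, $k\ge0$, that is at least $L$ plus its pilot count in bin $j$. Group light classes by the vector $r=r_h$. For each group, define
$$\mathcal J_r=\{c\in\mathbb N^d\setminus\{0\}:c_j\le C_3r_j\text{ for all }j\},\qquad\Omega_j=\min\{\pi,\ C_4\sqrt{L/r_j}\},$$
where $C_3$ and $C_4\ge\pi$ are large constants. The group's filter is
$$D(y)=\prod_j\frac{\sin(\Omega_jy_j)}{\pi y_j},\qquad y\in\mathbb Z^d,$$
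with the $j$th factor equal to $\Omega_j/\pi$ at $y_j=0$.

We measure gains relative to the pilot action. Put
$$f_{h,t}=\mathbf 1_{A_{h,\gamma_h(t)}}-\mathbf 1_{A_{h,\widetilde t_h}},\qquad k_{h,t}=\nu\lambda\{g_h(\gamma_h(t))-g_h(\widetilde t_h)\},$$
$$v_h(t)=u_h(\gamma_h(t))-u_h(\widetilde t_h)=\nu\,\mathbb E[f_{h,t}(X)\mathbf 1\{Y=h\}]-k_{h,t}.$$
With $e_j$ the $j$th unit vector, the filtered leave-self-out estimate is
$$\xi_h(c,t)=\sum_{\text{main }i:\,Y_i=h}D(c-c'_h+e_{b(X_i,h)})f_{h,t}(X_i)-D(c-c'_h)k_{h,t}.\tag{12}$$

Give each class an independent fair bit $\sigma_h$. Let $\widehat a_{r,\sigma}(c)$ maximize over $t$ the sum of $\xi_h(c,t)$ over the classes in group $r$ with $\sigma_h\ne\sigma$. For each $t_0\in[T]$, form the candidate
$$t_h=\begin{cases}\gamma_h(t_0),&c'_h=0,\\ \gamma_h(\widehat a_{r_h,\sigma_h}(c'_h)),&h\text{ is light and }c'_h\in\mathcal J_{r_h},\\ \widetilde t_h,&\text{otherwise.}\end{cases}\tag{13}$$

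### 6.2 Proof of Theorem 1(b)

Condition on a pilot of size at most $n$ for which Lemma 2 holds and all bin counts satisfy (2). Let $P_h$ be the conditional mass function of $c'_h$, and put $q_h=1-P_h(0)$.

There are at most $(CL)^d$ groups. For a class $h$ in group $r$,
$$r_j\asymp\theta_{hj}+L,\qquad|r|\le C\varepsilon^{-2},\qquad|v_h(t)|\le B_h\le C\sqrt{|r|L}.$$
Put $M_r=|r|\sum_{h\text{ in group }r}q_h$. Since $q_h\le\min\{1,n_h+\theta_h\}$,
$$\sum_rM_r\le C\sum_hq_h(\theta_h+L)\le CnL.\tag{14}$$

*Step 1: the filter.* The Fourier transform of $D$ is the indicator of $\prod_j[-\Omega_j,\Omega_j]$. Write $\rho=D(0)$ and $\nabla_jD(y)=D(y+e_j)-D(y)$. Fourier inversion and Parseval's identity give
$$\|D\|_\infty=\|D\|_2^2=\rho,\qquad\|\nabla_jD\|_\infty\le\Omega_j\rho,\qquad\|\nabla_jD\|_2^2\le\Omega_j^2\rho.\tag{15}$$
We also have $\rho\ge1/(Cn)$ and
$$r_j\Omega_j\le C\sqrt{r_jL},\qquad\rho|\mathcal J_r|\le C(\sqrt L/\varepsilon)^d=Cn\varepsilon^2L^{d/2}.\tag{16}$$

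*Step 2: the bias is negligible.* For a Poisson process $\Xi$ with intensity $\mu$ and integrable $F$, the Mecke identity states that
$$\mathbb E\sum_{z\in\Xi}F(z,\Xi-\delta_z)=\int\mathbb EF(z,\Xi)\,\mu(dz)$$
(Last and Penrose, 2017, Chapter 4). Applied to (12), it gives
$$\mathbb E\xi_h(c,t)=v_h(t)\,(D*P_h)(c).$$

For $|\omega|\le\pi$, the characteristic function of a Poisson variable with mean $x$ has modulus at most $\exp(-2x\omega^2/\pi^2)$. If $\Omega_j<\pi$, then $r_j>C_4^2L/\pi^2$. For large $C_4$, the main count in bin $j$ then has mean at least $r_j/C$.

It follows that the Fourier transform of $P_h$ is at most $\exp(-C_4^2L/C)$ in modulus outside the filter's box. Hence $\|D*P_h-P_h\|_\infty$ is negligible. In particular, $\|P_h\|_\infty\le2\rho$.

*Step 3: each class has small influence.* Let $E_h$ be the event that the main count of class $h$ in each bin $j$ is at most $Cr_j$, and that
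$$\Big|\sum_if_{h,t}(X_i)-k_{h,t}\Big|\le C\sqrt{|r|L}\qquad\text{for all }t.$$
Sums over $i$ are as in (12). By (2) and the bound on $v_h$, this event holds whp. For large $C_3$ it implies $c'_h\in\mathcal J_r\cup\{0\}$.

Rewrite (12) as
$$\xi_h(c,t)=D(c-c'_h)\Big\{\sum_if_{h,t}(X_i)-k_{h,t}\Big\}+\sum_i\nabla_{b(X_i,h)}D(c-c'_h)f_{h,t}(X_i).$$
On $E_h$, equations (15) and (16) give
$$\max_{c,t}|\xi_h(c,t)|\le C\rho\sqrt{|r|L},\qquad\sum_c\max_t\xi_h(c,t)^2\le C\rho|r|L.\tag{17}$$
If $c'_h=0$, then $r=(L,\dots,L)$ and $D$ is the indicator of zero. In that case $\xi_h$ vanishes on $\mathcal J_r$. Unseen classes therefore contribute nothing to these estimates.

*Step 4: one half of the classes estimates the other.* We treat the classes with $\sigma_h=1$, the other half being symmetric. With sums restricted to group $r$, put
$$U_r(c,t)=\sum_{\sigma_h=1}P_h(c)v_h(t),\qquad\widehat U_r(c,t)=\sum_{\sigma_h=0}\xi_h(c,t).$$
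When all $E_h$ hold, $\widehat U_r-U_r=\sum_hZ_h$, where
$$Z_h(c,t)=(1-\sigma_h)\xi_h(c,t)\mathbf 1_{E_h}-\sigma_hP_h(c)v_h(t).$$

These arrays are independent across classes. Their means are negligible by Step 2. The factor $\mathbf 1_{E_h}$ does not affect this, by Cauchy–Schwarz, because $\mathbb E\xi_h^2$ is polynomially bounded. By Step 3 and $\|P_h\|_\infty\le2\rho$,
$$|Z_h|\le C\rho\sqrt{|r|L},\qquad\sum_{c\in\mathcal J_r}\mathbb E\max_tZ_h(c,t)^2\le Cq_h\rho|r|L.$$

Apply Bernstein's inequality at each $(c,t)$, and then Cauchy–Schwarz over $c$. Up to a negligible term, whp
$$\mathrm{err}_r:=\sum_{c\in\mathcal J_r}\max_t|\widehat U_r(c,t)-U_r(c,t)|\le CL\sqrt{\rho|\mathcal J_r|M_r}+CL\rho|\mathcal J_r|\sqrt{|r|L}.$$
Summing over groups, using Cauchy–Schwarz with (14) and (16), gives
$$\sum_r\mathrm{err}_r\le Cn\varepsilon\big(L^{(3d+6)/4}+L^{(3d+3)/2}\big)\le Cn\varepsilon L^{2d+1}.\tag{18}$$

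*Step 5: realized regret.* Condition also on the bits and on the main data of the classes with $\sigma_h=0$. This fixes every $\widehat a_{r,1}$. Consider
$$\sum_{h\text{ light},\ \sigma_h=1}\mathbf 1\{c'_h\in\mathcal J_{r_h}\}\big[v_h(\widehat a_{r_h,1}(c'_h))-v_h(a^\circ(c'_h))\big].$$
Its conditional mean is
$$\sum_r\sum_{c\in\mathcal J_r}\big[U_r(c,\widehat a_{r,1}(c))-U_r(c,a^\circ(c))\big]\ge-2\sum_r\mathrm{err}_r.$$
Its terms are independent and bounded by $C\sqrt L/\varepsilon$. By (14), its variance is at most $CnL^2$. Bernstein's inequality bounds its deviation by $Cn\varepsilon L^{3/2}$ whp.

Now take $t_0=a^\circ(0)$ in (13). Classes with $c'_h=0$, and classes that are not light, receive exactly the action $\gamma_h(a^\circ(c'_h))$. Adding the two halves and using (18) and Proposition 3, we obtain whp
$$\sum_h\ell_h(t_h)\le R^*_\lambda+Cn\varepsilon L^{2d+1}.$$
There are $N=nKT$ candidates, and $\sqrt{L/m}\le\varepsilon\sqrt L$. Lemma 4 gives (1). All sums, maximizations and the linear program have polynomial size.

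*Few classes.* If $K\le n^{d/(d+2)}$, take $m=\lfloor n/6\rfloor$ and use only the candidate $(\widetilde t_h)$ at each price. The bound on $\ell_h(\widetilde t_h)$ in Lemma 2 does not involve $\varepsilon$ in case (b). Total regret is therefore at most $C(\sqrt{nKL}+KL)$. Lemma 4 gives slack $CL\sqrt{K/n}$. ∎

## 7 How small can the slack be?

A count rule cannot read class names, but it can recognize classes whose expected summaries are well separated. A sample of size $n$ has room for about $n^{d/(d+2)}$ such classes. The following construction hides one bit in each pair of them.

**Theorem 5 (Matching lower bound).** Fix $d$ and $\alpha\in(0,1/2]$. There is $c>0$ such that the following holds for all sufficiently large $n$ and all $K\ge2^d+2$. Put
$$\Delta_0=\min\{\sqrt{K/n},\ n^{-1/(d+2)}\}.$$
There are a threshold menu with $T=4$, a bin map, and a finite family of populations with a common feature marginal, with the following property. Any procedure with coverage at least $1-\alpha$ throughout the family satisfies
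$$\mathbb E\operatorname{size}(\widehat C)\ge S^*(P,\alpha-c\Delta_0)+c\Delta_0$$
for some member $P$. The procedure may output arbitrary label sets.

*Proof. The populations.* Let $R$ be the largest even integer not exceeding $\min\{(K-2)^{1/d},c_0n^{1/(d+2)}\}$, where $c_0=c_0(d)$ is small. Put
$$J=R^d,\qquad\mu=8\alpha/7,\qquad\tau=\tfrac1{70}\sqrt{J/n}\asymp\Delta_0.$$
Use $J$ classes indexed by $k\in[R]^d$ and two auxiliary classes. Any other classes have probability zero. Pair the indexed classes, and give each pair opposite signs $s_k\in\{-1,1\}$. The family consists of all such choices of signs.

Class $k$ has $d$ *easy* feature values, on which the label is always $k$. The $j$th has probability $\omega(R+k_j)/(RJ)$ and belongs to bin $j$. Choose $\omega$ so that the total easy mass is $1-\mu$. Then $1/(5d)\le\omega\le1$.

Class $k$ also has one *hard* feature value $x_k$, which has probability $\mu/J$ and belongs to bin 1. At $x_k$ the label is $k$ with probability $1/2+s_k\tau$. The auxiliary classes share the remaining probability equally.

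The score of class $k$ is 1 on its easy values, 2 on $x_k$, and 3 elsewhere. All other classes have constant score 3. The thresholds are $0,1,2,3$.

*A good count rule.* Consider the expected summaries with $\tau$ set to zero. They form a grid of spacing at least $n/(5dRJ)$. The signs move each mean by at most $\sqrt{n/J}/70$, and each coordinate has variance at most $3n/J$.

The spacing divided by $\sqrt{n/J}$ is at least $c_0^{-(d+2)/2}/(5d)$. For small $c_0$, Chebyshev's inequality shows that the grid point nearest to $c_k$ identifies $k$ with probability at least $0.9$.

Use threshold 2 when the identified class has positive sign, and threshold 1 otherwise. This is a count rule. The easy values contribute $1-\mu$ to both coverage and size.

At their hard values, positive classes are included with probability at least $0.9$, and negative classes with probability at most $0.1$. The hard values therefore contribute coverage at least $0.225\mu$. Their size per unit of coverage is at most
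$$(1/2+0.8\tau)^{-1}\le2-2\tau.$$

Put $\eta=\mu\tau/32$. Randomize between this rule and the constant threshold 1 so that the hard coverage is exactly $\mu/8+\eta$. Total coverage is then $1-\alpha+\eta$. Hence every population in the family has
$$S^*(P,\alpha-\eta)\le1-\mu+(\mu/8+\eta)(2-2\tau)\le1-\frac{3\mu}4-\frac{3\mu\tau}{16}.\tag{19}$$

*No procedure can follow the signs.* For an arbitrary procedure, let $q_k=\Pr\{k\in\widehat C(x_k)\}$. Including label $h$ at feature $x$ adds $P(x)\{P(h\mid x)-1/2\}$ to $\operatorname{cov}-\operatorname{size}/2$. Dropping nonpositive terms gives
$$\mathbb E\operatorname{cov}-\tfrac12\mathbb E\operatorname{size}\le\frac{1-\mu}2+\frac{\mu\tau}J\sum_ks_kq_k.\tag{20}$$

Flipping the signs of one pair changes the sample law by Kullback–Leibler divergence at most
$$n\cdot\frac{2\mu}J\cdot\frac{4\tau^2}{1/4-\tau^2}\le\frac{34n\tau^2}J<\frac1{128}.$$
By Pinsker's inequality, the total variation distance is at most $1/16$. Under uniformly random signs, each pair thus contributes at most $1/16$ to the mean of $\sum_ks_kq_k$.

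Average (20) over the signs, and use $\mathbb E\operatorname{cov}\ge1-\alpha=1-7\mu/8$. The average expected size is at least
$$1-\frac{3\mu}4-\frac{\mu\tau}{16}.$$
Some population therefore exceeds the bound in (19) by at least $\mu\tau/8$. Both this gap and $\eta$ are at least $c\Delta_0$. ∎

If the benchmark could read class names, the identification step would be unnecessary. The same proof, with $d=1$, would then give slack $c\sqrt{K/n}$ for all $4\le K\le n$. Some restriction of the benchmark is thus necessary for vanishing slack when $K\asymp n$.

## 8 Related work, limitations, and conclusion

Chopra (2026) supplies the question, the separable score family, and the self-count asymmetry in a growing catalog. Its efficiency theorem concerns one fixed rule and two populations, and is consistent with Theorem 1. Our procedure is not subject to its monotonicity converse, because the final ranks use a small untouched sample.

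Pricing set size against coverage is standard (Sadinle et al., 2019). Yang and Kuchibhotla (2024) and Liang et al. (2026) select small conformal sets from a supplied collection of models. Lemma 4 belongs to that line of work. Ding et al. (2023), Liu et al. (2026) and Bhattacharyya et al. (2026) address class-level or macro coverage with many classes. Xie et al. (2025) connect conformal inference with Good–Turing estimation for unseen labels. Our objective differs from these: it is expected size relative to the best count rule for the population.

**Competitive and compound estimation.** Comparison with an informed but symmetric decision maker goes back to Robbins (1951) and Hannan and Robbins (1955). Greenshtein and Ritov (2009) and Liang and Han (2025) compare separable and permutation-invariant oracles under squared error.

Orlitsky and Suresh (2015) developed the competitive view of Good–Turing estimation. The separated count levels in Theorem 5 follow the lower-bound idea of that literature. Acharya et al. (2013) reduce Good–Turing variance by combining neighboring counts, which is the precedent for our filter. Chen et al. (2025) use the Poisson shift identity to evaluate compound selection rules.

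The closest rate result is that of Han et al. (2025). For distribution estimation under Poisson sampling, they obtain Kullback–Leibler regret $\widetilde O(\min\{K/n,n^{-2/3}\})$ against the permutation-invariant oracle. They also pass through a separable oracle. Our $d=1$ rate in Theorem 1(b) is the square root of theirs, as Pinsker's inequality would suggest.

Their theorem does not give ours. With features, the value of an action is not determined by the class frequency, which is why we need the gate and the action-specific estimate (12). Proposition 3 additionally handles a fixed sample size, vector summaries, and rules tuned on the full data.

**Limitations.**

- The exponent is settled only when the feature marginal is known. Without it, the best exponent lies between $1/(2d+4)$ and $1/(d+2)$, and our procedure searches exponentially many maps.
- The benchmark requires fixed finite menus. It excludes normalized multiplicative weights and transport, where one class's region changes with the counts of particular other classes.
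- The constants and logarithms make the bounds uninformative at the sample sizes in Chopra's experiments. We report no experiments.
- The coverage guarantee is marginal.

Within this scope, the population need not be known before deciding how to use calibration counts. One valid procedure nearly matches the best count rule for each iid population, and the catalog size affects its guarantee only through logarithms.
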